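\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title{\Large\bfseries The Symmetry Coefficient of Norm Powers via Partial Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetry coefficient $\alpha(h)$ measures how much the Bregman distance of a convex function $h$ can change when its arguments are exchanged. Nilsson and Giselsson proved that, for a positive combination of functions $\norm{\cdot}_2^p$ and $\norm{\cdot}_p^p$ on $\R^n$, it equals the smaller of the scalar coefficients $\alpha(|\cdot|^p)$ at the two extreme exponents. We give a short, self-contained proof of this theorem. The key observation is that the scalar Bregman distance, divided by its symmetrization, is a weighted average of two simple fractions. The monotonicity of $\alpha(|\cdot|^p)$ in $p\ge2$, which is the laborious step of the original proof, can be read off from this average. The lower bound $1/(2p)$, its asymptotic sharpness, and the equation used to compute the coefficient each follow in a few more lines.
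\end{abstract}

\section{Introduction}

Bregman distances \cite{Bregman} replace the squared Euclidean distance in first-order methods by a quantity adapted to a convex reference function $h$. They are usually not symmetric, and this affects the analysis. For an objective that is $L$-smooth relative to $h$, the NoLips method of Bauschke, Bolte and Teboulle \cite{BBT} admits step sizes below $(1+\alpha(h))/L$, where $\alpha(h)\in[0,1]$ is the \emph{symmetry coefficient}. Sums of norm powers are standard reference functions for objectives of polynomial growth \cite{BSTV,LFN}, so their coefficients are of particular interest.

Nilsson and Giselsson \cite{NG} determined these coefficients. They showed that $\alpha(\norm{\cdot}_2^p)=\alpha(|\cdot|^p)$ in every dimension \cite[Theorem 5.1]{NG}, and their paper culminates in the formula
\begin{equation}\label{eq:main}
\alpha\Bigl(\sum_{i=1}^m\lambda_i\norm{\cdot}_{r_i}^{p_i}\Bigr)
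=\min\bigl\{\alpha(|\cdot|^{p_1}),\,\alpha(|\cdot|^{p_m})\bigr\}
\end{equation}
for $1<p_1<p_2\le\dots\le p_{m-1}<p_m$, $\lambda_i>0$ and $r_i\in\{2,p_i\}$ \cite[Theorem 5.2]{NG}. The main difficulty is to show that an intermediate exponent cannot have a smaller coefficient than both extreme ones. Their proof studies the quotient of the two Bregman distances through a succession of auxiliary functions and their derivatives.

The closest earlier work is a note of Kindermann \cite{Kin}. In the present notation, he proved that $\alpha(\norm{\cdot}_p^p)\ge1/(2p-2)$ for $p\ge2$. In the proof of his Lemma 3 he differentiates the quotient with respect to the cosine of the angle between the two points, and concludes that collinear points are extremal. Independence of the dimension is therefore implicit in his note. He does not determine the exact coefficient, prove its monotonicity in $p$, or treat sums with different exponents.

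We first prove \eqref{eq:main} without locating the extremum of any quotient. This takes two steps, which are our \textbf{main contributions:}
\begin{enumerate}[label={\bfseries C\arabic*}]
\item\label{C1} Proposition~\ref{prp:formula} uses a partial fraction identity to show that, for $p\ge2$,
\[
\frac{\alpha(|\cdot|^p)}{1+\alpha(|\cdot|^p)}
=\min_{0\le u\le1}\left\{\frac1p\cdot\frac1{1+u}
+\Bigl(1-\frac1p\Bigr)\cdot\frac{u^{p-1}}{1+u^{p-1}}\right\}.
\]
This is an average of a fraction that is at least $1/2$ and a fraction that is at most $1/2$. Raising $p$ lowers the smaller fraction and gives it more weight, so the coefficient decreases (Corollary~\ref{cor:monotone}).
\item\label{C2} Theorem~\ref{thm:dimension} obtains independence of the dimension by writing the Bregman distance of $\norm{\cdot}_2^p$ as a convex combination of two scalar ones. Theorem~\ref{thm:main} then gives \eqref{eq:main}, with repetitions now allowed among the extreme exponents too.
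\end{enumerate}
The formula in \ref{C1} also recovers the quantitative results of \cite{NG}:
\begin{enumerate}[label={\bfseries C\arabic*},start=3]
\item\label{C3} Theorem~\ref{thm:asymptotic} gives the lower bound $1/(2p)$ and its asymptotic sharpness, and Proposition~\ref{prp:root} justifies the bisection algorithm of \cite{NG}.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.21\linewidth}p{0.43\linewidth}p{0.26\linewidth}}
\toprule
Step & Argument in \cite{NG} & Argument here\\
\midrule
Reduction to points of opposite sign
& Three auxiliary functions and four successive differentiations (Proposition 4.2(i))
& One Bernoulli-type inequality, \eqref{eq:bernoulli}\\
\addlinespace
Monotonicity in $p$
& Two more auxiliary functions, a case split and a second derivative (Proposition 4.2(ii))
& Comparison of two averages, \eqref{eq:compare}\\
\addlinespace
Independence of the dimension
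& A two-variable quotient, two more sign analyses and the first step (Theorem 5.1)
& A convex combination, \eqref{eq:mixture}\\
\bottomrule
\end{tabular}
\caption{The three substantial steps in the proof of \eqref{eq:main}.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares the two proofs. To our knowledge, the partial fraction formula and the proof of monotonicity are new. Several other ingredients are not. Division by the symmetrized distance appears in \cite[Lemma 1]{Kin}, and \eqref{eq:mixture} is a form of Kindermann's reduction to collinear points that needs no differentiation and no exceptional cases. Invariance under conjugation is from \cite{BBT}. The final passage to sums, by adding inequalities and rescaling, is that of \cite[Propositions 2.2 and 3.4]{NG}. Everything we use is proved below. The results of \cite[Section 3]{NG} on general Legendre functions are not needed, and we do not revisit them.

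\subsection{Outline}

Section~\ref{sec:prelim} reduces the scalar problem to $p\ge2$. Section~\ref{sec:scalar} proves \ref{C1} and then \ref{C3}, and Section~\ref{sec:vector} proves \ref{C2}. The proof of \eqref{eq:main} consists of Propositions~\ref{prp:conjugate} and~\ref{prp:formula}, Corollary~\ref{cor:monotone}, and Theorems~\ref{thm:dimension} and~\ref{thm:main}. Appendix~\ref{sec:closed} comments on closed forms.

\subsection{Notation and Definitions}

Every reference function $h:\R^n\to\R$ in this paper is differentiable and strictly convex, hence Legendre. Its \emph{Bregman distance}
\[
D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle
\]
is linear in $h$ and positive for $x\ne y$. Its \emph{symmetry coefficient} is
\[
\alpha(h):=\inf_{x\ne y}\frac{D_h(x,y)}{D_h(y,x)}.
\]
Equivalently, $\alpha(h)$ is the largest $c$ such that $D_h(x,y)\ge cD_h(y,x)$ for all $x,y\in\R^n$.

For $p>1$ and the function $|\cdot|^p$ on $\R$, we abbreviate these objects to $D_p$ and $\alpha_p$. With $p$ fixed, we write $t^*:=\sgn(t)|t|^{p-1}$, so that
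\begin{equation}\label{eq:Dp}
D_p(s,t)=|s|^p+(p-1)|t|^p-p\,s\,t^*.
\end{equation}
In particular, $D_p(\tau s,\tau t)=|\tau|^pD_p(s,t)$ for all $\tau\in\R$. The first coordinate vector of $\R^n$ is $e_1$.

\section{Preliminaries}\label{sec:prelim}

We need one special case of the invariance of $\alpha$ under convex conjugation \cite[Section 2.3]{BBT}.

\begin{prp}\label{prp:conjugate}
We have $\alpha_2=1$. If $p>1$ and $q=p/(p-1)$, then $\alpha_p=\alpha_q$.
\end{prp}
\begin{proof}
The first claim holds because $D_2(s,t)=(s-t)^2$. The map $t\mapsto t^*$ is a bijection of $\R$ with inverse $v\mapsto\sgn(v)|v|^{q-1}$, and \eqref{eq:Dp} gives
\[
D_q(t^*,s^*)=|t|^p+(q-1)|s|^p-q\,t^*s=(q-1)D_p(s,t).
\]
Hence $\alpha_p$ and $\alpha_q$ are infima of the same set of quotients.
\end{proof}

\section{The Symmetry Coefficient of \texorpdfstring{$|\cdot|^p$}{Scalar Powers}}\label{sec:scalar}

All results of this section come from the function $w_p:[0,1]\to\R$ given, for $p\ge2$, by
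\begin{equation}\label{eq:w}
w_p(u):=\frac1p\cdot\frac1{1+u}+\Bigl(1-\frac1p\Bigr)\cdot\frac{u^{p-1}}{1+u^{p-1}}.
\end{equation}
We first express $\alpha_p$ through the minimum of $w_p$, and then draw the consequences.

\begin{prp}\label{prp:formula}
Let $p\ge2$. Then
\[
\frac{\alpha_p}{1+\alpha_p}=\min_{u\in[0,1]}w_p(u).
\]
\end{prp}
\begin{proof}
For $p=2$ both sides equal $1/2$, so let $p>2$. Since $z\mapsto z/(1+z)$ is continuous and increasing on $[0,\infty)$, the left-hand side is the infimum over $s\ne t$ of
\[
R(s,t):=\frac{D_p(s,t)}{D_p(s,t)+D_p(t,s)}.
\]
By \eqref{eq:Dp}, the numerator equals $s(s^*-t^*)+(p-1)t^*(t-s)$ and the denominator equals $p(s-t)(s^*-t^*)$. Dividing gives the partial fraction identity
\begin{equation}\label{eq:partial}
R(s,t)=\frac1p\cdot\frac{s}{s-t}+\Bigl(1-\frac1p\Bigr)\cdot\frac{t^*}{t^*-s^*}.
\end{equation}
In particular, $R(1,-u)=w_p(u)$ for $u\in[0,1]$.

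Multiplying a pair by a nonzero number does not change $R$. Every pair of distinct reals is such a multiple either of $(1,-u)$ with $u\in[0,1]$, or of $(s,1)$ with $s>-1$ and $s\ne1$. It therefore suffices to show that pairs of the second kind satisfy $R(s,1)\ge1/p=w_p(0)$, that is, $(p-1)D_p(s,1)\ge D_p(1,s)$. By \eqref{eq:Dp},
\begin{equation}\label{eq:bernoulli}
(p-1)D_p(s,1)-D_p(1,s)=p\,\bigl[s^*-1-(p-1)(s-1)\bigr].
\end{equation}
The bracket vanishes at $s=1$. Its derivative $(p-1)(|s|^{p-2}-1)$ is negative on $(-1,1)$ and positive on $(1,\infty)$, so the bracket is nonnegative for all $s>-1$.
\end{proof}

\begin{cor}\label{cor:monotone}
The map $p\mapsto\alpha_p$ is strictly increasing on $(1,2]$ and strictly decreasing on $[2,\infty)$. In particular, its minimum over a compact interval in $(1,\infty)$ is attained at an endpoint.
\end{cor}
\begin{proof}
Let $2\le p<p'$. Since $w_p(0)=1/p\le1/2=w_p(1)$, the function $w_p$ has a minimizer $u\in[0,1)$. At this point,
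\[
A:=\frac1{1+u}>\frac12>B:=\frac{u^{p-1}}{1+u^{p-1}}\ge B':=\frac{u^{p'-1}}{1+u^{p'-1}}.
\]
Therefore
\begin{equation}\label{eq:compare}
w_{p'}(u)=\frac A{p'}+\Bigl(1-\frac1{p'}\Bigr)B'
\le B+\frac{A-B}{p'}<B+\frac{A-B}{p}=w_p(u),
\end{equation}
and Proposition~\ref{prp:formula} gives $\alpha_{p'}<\alpha_p$. The claim on $(1,2]$ follows from Proposition~\ref{prp:conjugate}, because $p\mapsto p/(p-1)$ is a decreasing bijection from $(1,2]$ onto $[2,\infty)$.
\end{proof}

This is all the scalar information needed for \eqref{eq:main}. The rest of the section proves \ref{C3}, starting with \cite[Theorem 4.2]{NG}.

\begin{thm}\label{thm:asymptotic}
We have $\alpha_p>1/(2p)$ for all $p\ge2$, and $2p\,\alpha_p\to1$ as $p\to\infty$. In particular, if $0<c<2$, then $\alpha_p<1/(cp)$ for all sufficiently large $p$.
\end{thm}
\begin{proof}
The first term of \eqref{eq:w} is at least $1/(2p)$, so $\alpha_p>\alpha_p/(1+\alpha_p)\ge1/(2p)$. For fixed $u\in(0,1)$ we have $pu^{p-1}\to0$, and hence $p\,w_p(u)\to1/(1+u)$. By Proposition~\ref{prp:formula},
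\[
1<2p\,\alpha_p\le\frac{2p\,w_p(u)}{1-w_p(u)}\longrightarrow\frac2{1+u}
\qquad\text{as }p\to\infty.
\]
Letting $u\uparrow1$ completes the proof.
\end{proof}

\begin{rem}
Kindermann's sharper bound $\alpha_p\ge1/(2p-2)$ for $p\ge2$ \cite[Theorem 1]{Kin} also follows. It is equivalent to $p\,w_p\ge p/(2p-1)$ on $[0,1]$. If $u\le1-1/p$, the term $1/(1+u)$ alone is large enough. Otherwise $u^{p-1}\ge1/p$ by Bernoulli's inequality, and so $p\,w_p(u)\ge\frac12+\frac{p-1}{p+1}\ge\frac56>\frac p{2p-1}$.
\end{rem}

To evaluate $\alpha_p$ numerically, one needs the minimizer of $w_p$. For $p>2$ and $u\in[0,1]$, put
\begin{equation}\label{eq:g}
g_p(u):=(1+u^{p-1})^2-(p-1)^2u^{p-2}(1+u)^2.
\end{equation}
Once expanded, this is the function to which \cite[Algorithm 1]{NG} applies bisection.

\begin{prp}\label{prp:root}
Let $p>2$. Then $g_p$ decreases strictly on $[0,1]$ from $g_p(0)=1$ to $g_p(1)=-4p(p-2)$. Its unique root $u_p$ is the unique minimizer of $w_p$, and
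\begin{equation}\label{eq:value}
\alpha_p=\frac{(p-1)u_p^p+p\,u_p^{p-1}+1}{u_p^p+p\,u_p+p-1}.
\end{equation}
\end{prp}
\begin{proof}
Expanding \eqref{eq:g} gives
\[
g_p(u)=1-(p-1)^2u^{p-2}-2p(p-2)u^{p-1}-\bigl[(p-1)^2u^p-u^{2p-2}\bigr].
\]
The bracket has derivative $(p-1)u^{p-1}\bigl(p(p-1)-2u^{p-2}\bigr)>0$ on $(0,1)$. Thus all three subtracted terms are strictly increasing, which proves the first claim. On $(0,1)$,
\[
p\,w_p'(u)=-\frac1{(1+u)^2}+\frac{(p-1)^2u^{p-2}}{(1+u^{p-1})^2}
\]
has the sign of $-g_p(u)$, so $u_p$ is the unique minimizer. By Proposition~\ref{prp:formula} and \eqref{eq:partial}, $\alpha_p/(1+\alpha_p)=R(1,-u_p)$. Hence $\alpha_p=D_p(1,-u_p)/D_p(-u_p,1)$, which is \eqref{eq:value}.
\end{proof}

\section{The Symmetry Coefficient of \texorpdfstring{$\norm{\cdot}_p^p$, $\norm{\cdot}_2^p$}{Norm Powers} and Their Sums}\label{sec:vector}

We now work in $\R^n$ for arbitrary $n\ge1$. If $r\in\{2,p\}$ and $h=\norm{\cdot}_r^p$, then $h(te_1)=|t|^p$ for all $t\in\R$, and so
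\begin{equation}\label{eq:axis}
D_h(se_1,te_1)=D_p(s,t)\qquad\text{for all }s,t\in\R.
\end{equation}
The next theorem, which is \cite[Corollary 5.1 and Theorem 5.1]{NG}, says that this axis already determines the coefficient. Its proof uses nothing from Sections~\ref{sec:prelim} and~\ref{sec:scalar}.

\begin{thm}\label{thm:dimension}
Let $p>1$, $r\in\{2,p\}$ and $h=\norm{\cdot}_r^p:\R^n\to\R$. Then $\alpha(h)=\alpha_p$.
\end{thm}
\begin{proof}
By \eqref{eq:axis}, $\alpha(h)\le\alpha_p$. It remains to show that $D_h(x,y)\ge\alpha_pD_h(y,x)$ for all $x,y\in\R^n$. For $r=p$, this is the sum over $k$ of the inequalities $D_p(x_k,y_k)\ge\alpha_pD_p(y_k,x_k)$.

For $r=2$, put $a=\norm x_2$ and $b=\norm y_2$. By the Cauchy--Schwarz inequality, $\langle x,y\rangle=(2\theta-1)ab$ for some $\theta\in[0,1]$. Then
\[
D_h(x,y)=a^p+(p-1)b^p-p(2\theta-1)ab^{p-1},
\]
also when $ab=0$, and $D_h(y,x)$ is obtained by exchanging $a$ and $b$. Comparison with \eqref{eq:Dp} shows that
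\begin{equation}\label{eq:mixture}
\begin{aligned}
D_h(x,y)&=\theta D_p(a,b)+(1-\theta)D_p(a,-b),\\
D_h(y,x)&=\theta D_p(b,a)+(1-\theta)D_p(-b,a).
\end{aligned}
\end{equation}
Each summand in the first line is at least $\alpha_p$ times the summand below it.
\end{proof}

We can now prove \eqref{eq:main}. The following statement contains \cite[Theorems 4.1, 5.1 and 5.2]{NG}.

\begin{thm}\label{thm:main}
Let $m,n\ge1$ and $1<p_1\le\dots\le p_m$. For each $i$, let $\lambda_i>0$ and $r_i\in\{2,p_i\}$. Then $h=\sum_{i=1}^m\lambda_i\norm{\cdot}_{r_i}^{p_i}:\R^n\to\R$ satisfies
\[
\alpha(h)=\min\{\alpha_{p_1},\alpha_{p_m}\}.
\]
\end{thm}
\begin{proof}
Put $c=\min\{\alpha_{p_1},\alpha_{p_m}\}$ and $h_i=\norm{\cdot}_{r_i}^{p_i}$. Theorem~\ref{thm:dimension} and Corollary~\ref{cor:monotone} give $\alpha(h_i)=\alpha_{p_i}\ge c$. Adding the inequalities $D_{h_i}(x,y)\ge cD_{h_i}(y,x)$ with weights $\lambda_i$ yields $\alpha(h)\ge c$.

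Conversely, let $s\ne t$ be real and let $\tau>0$. By \eqref{eq:axis} and homogeneity,
\[
\alpha(h)\le\frac{D_h(\tau se_1,\tau te_1)}{D_h(\tau te_1,\tau se_1)}
=\frac{\sum_i\lambda_i\tau^{p_i}D_{p_i}(s,t)}{\sum_i\lambda_i\tau^{p_i}D_{p_i}(t,s)}.
\]
As $\tau\downarrow0$, the terms with $p_i=p_1$ dominate and their total weight cancels, so the quotient tends to $D_{p_1}(s,t)/D_{p_1}(t,s)$. As $\tau\to\infty$, it tends in the same way to $D_{p_m}(s,t)/D_{p_m}(t,s)$. Taking the infimum of each limit over $s\ne t$ gives $\alpha(h)\le c$.
\end{proof}

By Theorem~\ref{thm:dimension}, the conclusions of Theorem~\ref{thm:asymptotic} and the value \eqref{eq:value} hold for $\alpha(\norm{\cdot}_2^p)$ and $\alpha(\norm{\cdot}_p^p)$ in every dimension. This includes \cite[Corollary 5.2]{NG}.

\appendix
\section{Closed Forms for Small Integer Exponents}\label{sec:closed}

The form \eqref{eq:g} also explains the solvable cases found in \cite[Appendix A]{NG}. Write $u=e^{-2\xi}$ with $\xi>0$. Taking square roots in $g_p(u)=0$ and dividing by $2u^{(p-1)/2}$ gives the equivalent equation
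\[
\cosh\bigl((p-1)\xi\bigr)=(p-1)\cosh\xi.
\]
Let $p\ge3$ be an integer, and let $T_k$ be the Chebyshev polynomial defined by $T_k(\cosh\xi)=\cosh(k\xi)$. By Proposition~\ref{prp:root}, the equation
\[
T_{p-1}(z)=(p-1)z
\]
has exactly one root $z>1$, and $u_p=(z-\sqrt{z^2-1})^2$. This equation has degree $p-1$. For even $p$, division by $z$ leaves an equation of degree $(p-2)/2$ in $z^2$. Hence \eqref{eq:value} expresses $\alpha_p$ by radicals for all $p\in\{3,4,5,6,8,10\}$. The case $p=5$, which is not treated in \cite{NG}, corresponds to the quartic $8z^4-8z^2-4z+1=0$.

\begin{thebibliography}{9}

\bibitem{BBT}
H.~H. Bauschke, J.~Bolte and M.~Teboulle.
A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications.
\emph{Mathematics of Operations Research} 42(2) (2017), 330--348.

\bibitem{BSTV}
J.~Bolte, S.~Sabach, M.~Teboulle and Y.~Vaisbourd.
First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems.
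\emph{SIAM Journal on Optimization} 28(3) (2018), 2131--2151.

\bibitem{Bregman}
L.~M. Bregman.
The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming.
\emph{USSR Computational Mathematics and Mathematical Physics} 7(3) (1967), 200--217.

\bibitem{Kin}
S.~Kindermann.
A note on the approximate symmetry of Bregman distances.
\emph{Journal of Convex Analysis} 26(3) (2019), 991--999.
Statement numbers refer to arXiv:1808.06790.

\bibitem{LFN}
H.~Lu, R.~M. Freund and Y.~Nesterov.
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM Journal on Optimization} 28(1) (2018), 333--354.

\bibitem{NG}
M.~Nilsson and P.~Giselsson.
The symmetry coefficient of positively homogeneous functions.
arXiv:2504.18296 (2025).

\end{thebibliography}
\end{document}
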